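# Fully Revealing Equilibria of Multi-Stage Quadratic Cheap Talk with a Small Bias and an Unobserved Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies multi-stage quadratic cheap talk in which one realization of a real source is discussed at every stage, the encoder has a bias $b\neq0$, and the encoder never observes the decoder's actions. The known construction of fully revealing equilibria uses trigger strategies, which this information structure excludes. We show that full revelation is still possible if the encoder may randomize privately. For every source density on a compact interval that is piecewise continuous and bounded away from zero, there is a constant $C$ such that, whenever $C/N\le |b|\le 1/C$, the $N$-stage game has a perfect Bayesian equilibrium in which the decoder learns the source exactly by stage $C|b|N$. In this range the order $|b|N$ is optimal. The construction also covers sufficiently patient encoders in the discounted game. In contrast, no finite-variance source with a positive density on an interval can be fully revealed in two stages.

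## 1 Introduction

In the cheap talk game of Crawford and Sobel [1], an informed encoder sends a costless message to a decoder whose preferred action differs from the encoder's. However small the bias, every equilibrium is quantized. Golosov, Skreta, Tsyvinski and Wilson [2] found that the decoder can learn the source exactly when the same realization is discussed over several stages, with an action at each stage. Sarıtaş, Yüksel and Gezici [3, Theorem 2.6] quote this result to mark the limits of their quantization theorems for Markov sources.

The two multi-stage models differ in one important respect. In [2], the encoder sees the decoder's actions and stops talking if its advice is not followed. In [3], the encoder knows only the source and its own past messages. The decoder can then be neither rewarded nor punished, and it must play the conditional mean at every stage. This paper asks whether full revelation is possible under the information structure of [3], and how early it can occur.

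The game is as follows. The source $m$ is drawn once, from a density $f$ with finite variance on an interval $I$. The stages are indexed by $0\le k<N$, where $N\le\infty$. At stage $k$, the encoder knows $\mathcal I^e_k=\{m,x_{[0,k-1]}\}$ and sends $x_k\in\mathbb R$. It may randomize privately, as in [3, Theorem 2.2]. The decoder knows $\mathcal I^d_k=\{x_{[0,k]}\}$ and chooses $u_k$. The costs are
$$
J^e=\mathbb E\sum_k\omega_k(m-u_k-b)^2,\qquad J^d=\mathbb E\sum_k\omega_k(m-u_k)^2,
$$
where $b\ne0$, $\omega_k>0$ and $\sum_k\omega_k=1$. The undiscounted game has $\omega_k=1/N$, and the discounted game has $\omega_k=(1-\delta)\delta^k$. We write
$$
\bar\omega=\max_k\omega_k,\qquad \tau_K=\sum_{k<K}\omega_k .
$$

A pair of policies is a **Nash equilibrium** when, almost surely,

- **(E1)** $u_k=\mathbb E[m\mid x_{[0,k]}]$ for every $k$;
- **(E2)** the transmitted sequence minimizes $\sum_k\omega_k(m-u_k-b)^2$ among all message sequences.

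An equilibrium is **fully revealing at stage** $K<N$ if $u_k=m$ almost surely for all $k\ge K$. The equilibria constructed below are perfect Bayesian, and the lower bounds hold for all Nash equilibria.

### 1.1 Literature Review

The closest work is [2], which obtains full revelation under conditions on the prior, the bias and the horizon. Its construction has two ingredients. The first is the use of *separable groups*: distant source values pool at first and separate later. The second is a trigger strategy that makes the decoder take the actions needed to support these groups. We borrow the first ingredient and do without the second. It is also shown in [2] that monotone partition equilibria cannot be fully revealing. Monotone equilibria of an infinite-horizon version are considered in [4].

Unobserved actions are studied by Kuvalekar, Lipnowski and Ramos [5] for i.i.d. states, and by Jain [6] for finite irreducible Markov chains under an approximate equilibrium notion. Both rely on the arrival of new states. In long cheap talk [7, 8] there is a single final action, and both players speak, which permits jointly controlled lotteries. Neither device is available here.

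Three further ideas are taken from earlier work. Equilibria are described by martingales, as in [7]. Incentives are expressed through the envelope of the encoder's quadratic costs, as in [9]. Early estimation errors play the role of the burned money of [10].

### 1.2 Contributions

(i) For every piecewise continuous density bounded away from zero on a compact interval, we construct an exact fully revealing equilibrium with a randomized encoder, provided that $|b|$ and $\bar\omega/|b|$ are small enough. We know of no earlier such result with unobserved actions, even for the uniform source. The smallness thresholds depend on the density and are not computed.

(ii) Under the same assumptions, we show that the least possible weight $\tau_K$ of the stages before full revelation is of order $|b|$. We also show that at least three stages are needed for every nonzero bias and every finite-variance source with a positive density on an interval.

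## 2 Full Revelation of a Constant Source

Replacing $m$ by $-m$ if necessary, we assume in all proofs that $b=-\beta$ with $\beta>0$.

### 2.1 Existence of Fully Revealing Equilibria

The main result is the following. Its proof is given in Section 3.

**Theorem 2.1.** *Let $I$ be compact. Let $f$ be bounded away from zero on $I$ and continuous except for finitely many jumps. There is a constant $C=C(f)$ such that, whenever*
$$
C\bar\omega\le |b|\le 1/C,
$$
*the game has a perfect Bayesian equilibrium with a randomized encoder that is fully revealing at a stage $K$ with $\tau_K\le C|b|$.*

**Remark 2.1.** The same policies remain an equilibrium if the encoder observes the actions, if the decoder uses different stage weights, or if each stage has its own short-lived decoder who sees all past messages.

**Remark 2.2.** Precede the game by one babbling stage whose source sample is atomless and independent of $m$. The encoder can use that sample as its randomization device. This gives a Markov source and a deterministic encoder, as in [3], for which the later stages are fully revealing. There is no conflict with the final-stage quantization in [3, Theorem 2.5], which is conditional on past messages. In our equilibria the posterior has at most eight atoms once communication begins.

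### 2.2 Lower Bounds on the Revelation Stage

**Theorem 2.2.** *Let $f>0$ almost everywhere on $I$, and suppose that a Nash equilibrium is fully revealing at stage $K$.*

*(i) Then $K\ge2$.*

*(ii) If $I$ has finite length $|I|$, then*
$$
\tau_K\ge\frac{2|b|\,|I|}{2|I|^2+(|I|+|b|)^2}.
$$

*Proof.* To an action path associate $c(y)=\sum_k\omega_k[(y+\beta-u_k)^2-\beta^2]$. Let $V$ be the infimum of these functions over the paths that messages can induce. Then $V$ is finite and $V(y)-y^2$ is concave. Put $A=V'/2-\beta$, using right derivatives. The function $A$ is right-continuous, and $A(y)-y$ is nonincreasing. By (E2), the realized $c$ touches $V$ at $m$. Hence, almost surely,
$$
V(m)=\sum_{k<K}\omega_k\big[(m-u_k)^2+2\beta(m-u_k)\big],\qquad A(m)=\sum_{k<K}\omega_k(m-u_k).\tag{1}
$$

(i) If $u_k=m$ almost surely for all $k$, then $V=0$ and $V'=2\beta$ almost everywhere on $I$, which is impossible. It remains to exclude $K=1$ with $P(u_0\ne m)>0$. In that case $\omega_0<1$, and (1) gives
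$$
Z:=V+\beta^2-(A+\beta)^2=(1/\omega_0-1)A^2 .
$$
By right-continuity, this holds throughout the interior of $I$. On any interval where $A\ge-\beta$, the inequality $dA\le dy$ gives $d(A+\beta)^2\le2(A+\beta)\,dy=dV$. Thus $Z$ is nondecreasing on such an interval.

By (E1), some value of $u_0$ is induced by source values on both sides of it. So there are interior points $m'<m''$ with $A(m')<0<A(m'')$. Let $m^*=\inf\{y>m':A(y)\ge0\}$. Since $A(y)-y$ is nonincreasing, we have $m^*>m'$ and
$$
-(m^*-y)\le A(y)<0\quad\text{on }[m',m^*).
$$
Just to the left of $m^*$, the function $Z$ is therefore positive and nondecreasing, and it tends to zero at $m^*$. This is a contradiction.

(ii) By (E1), all actions lie in $I$ almost surely. Thus (1) gives, almost everywhere on $I$,
$$
V'\ge2\beta-2\tau_K|I|,\qquad -\tau_K\beta^2\le V\le\tau_K(|I|^2+2\beta|I|).
$$
Integrating $V'$ yields $2|I|(\beta-\tau_K|I|)\le\tau_K(|I|+\beta)^2$. ∎

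Enlarge $C$ so that $1/C\le|I|$. The two theorems then give the following.

**Corollary 2.1.** *Let $f$ be as in Theorem 2.1, and let $0<|b|\le1/C$.*

*(i) In the undiscounted game with $N\ge C/|b|$, the earliest stage $K^*$ at which some equilibrium is fully revealing satisfies*
$$
\frac{|b|N}{3|I|}\le K^*\le C|b|N .
$$

*(ii) In the discounted game with $1-\delta\le|b|/C$, some equilibrium is fully revealing at a finite stage.*

## 3 Construction of the Equilibria

We first fix the encoder's equilibrium cost as a function of the source. We then write the source law as a mixture of finite martingales compatible with that function. This second step is a linear problem, and it is solved by perturbation from zero bias.

### 3.1 Equilibria as Mixtures of Finite Trees

Fix $T>0$, multiply the encoder's cost by $T$, and let stage $k$ occupy the time interval $[T\tau_k,T\tau_{k+1})$. The points $T\tau_k$ form the *grid*. Put
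$$
\lambda=\beta T,\qquad \Delta=T\bar\omega .
$$
An action path is now a step function $u(t)$. Suppose that $u(t)=m$ for $t\ge n$, and let $P(y)=\int_0^n(y-u(t))^2dt$. The cost of this path for the source value $y$, less the constant $T\beta^2$, is
$$
c(y)=P(y)+\beta P'(y)+(T-n)\big[(y-m)^2+2\beta(y-m)\big].\tag{2}
$$

Let $V$ be continuous on $I$, with $V(y)-Ty^2$ concave. The path is *tangent* if $V$ is differentiable at $m$, $c(m)=V(m)$ and $c'(m)=V'(m)$. Since $c(y)-Ty^2$ is affine, a tangent path satisfies $c\ge V$ on $I$.

A *tree* is an eventually constant martingale $(u_k)$ with deterministic $u_0$ and at most eight paths. Its terminal value is denoted by $m$. A tree is *admissible* if all its paths are tangent.

**Lemma 3.1.** *Suppose that the source law is a mixture of terminal laws of admissible trees, all constant from stage $K$ on. Then there is a perfect Bayesian equilibrium that is fully revealing at stage $K$.*

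*Proof.* The mixture defines a joint law of a tree, a path and $m$. Given $m$, the encoder draws the tree and the path from their conditional law. Its first message is a Borel code of the tree, and each later message is the next value of the path.

The decoder follows the announced path. It reads an invalid first message as a fixed admissible tree, and an invalid later message as the lowest available continuation. Its belief is the conditional terminal law in the tree. The martingale property gives (E1), and it makes the decoder's action optimal after every history.

Every message sequence induces a tangent path, so it costs at least $V(m)$. The prescribed path costs exactly $V(m)$, which gives (E2). After a deviation of its own, the encoder chooses a best path among the finitely many that remain. ∎

Every tree satisfies
$$
\mathbb E\,P'(m)=2\!\int_0^T\!\mathbb E[m-u(t)]\,dt=0,\qquad
\mathbb E\Big[P(m)-\frac m2P'(m)\Big]=-\!\int_0^T\!\mathbb E[u(t)(m-u(t))]\,dt=0.\tag{3}
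$$
Tangency means that $P(m)+\beta P'(m)=V(m)$ and $P'(m)=V'(m)-2\lambda$. Hence the functions
$$
\chi_1=V'-2\lambda,\qquad \chi_2=V-\tfrac y2\,\chi_1\tag{4}
$$
have zero integral under the terminal law of every admissible tree.

### 3.2 A Family of Trees for Zero Bias

Divide $[-4,4]$ into the cells $I_j=[p_j-1,p_j+1]$, where $(p_1,\dots,p_4)=(-3,-1,1,3)$. Cells 1 and 2 belong to the side $\sigma=L$, and cells 3 and 4 to the side $\sigma=R$. In formulas involving $j$, $\sigma$ denotes the side of cell $j$.

A *skeleton* $S$ is a martingale in continuous time with four branches. On branch $j$ it equals $u_0$ until time $t_0$, then $v_\sigma$ until time $t_\sigma$, and then $\theta_j\in I_j$. We require
$$
0<t_0<t_L,t_R,\qquad v_L<u_0<v_R,\qquad \theta_1<v_L<\theta_2,\qquad \theta_3<v_R<\theta_4 .
$$
These data determine the branch probabilities $\pi_j>0$. Put
$$
G_\sigma(y)=t_0(y-u_0)^2+(t_\sigma-t_0)(y-v_\sigma)^2 .
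$$
Branch $j$ *realizes* a quadratic $P$ with leading coefficient $n>t_\sigma$ if
$$
G_\sigma(y)+(n-t_\sigma)(y-\theta_j)^2=P(y).\tag{5}
$$
The leading coefficients agree automatically, so (5) consists of two scalar equations.

The *vector* of a measure on $[-4,4]$ lists, for each cell, its mass and its first moment about $p_j$. We write
$$
\mathbf v(S)=\big(\pi_j(1,\theta_j-p_j)\big)_{j=1}^4,\qquad \mathbf e=\big((1,0)\big)_{j=1}^4 .
$$
Thus Lebesgue measure has vector $2\mathbf e$.

Let $Q$ equal a quadratic $Q_j$ on each $I_j$. Both $Q'$ and $Q-yQ'/2$ are affine on each cell, so their integrals depend only on the vector of the measure. Let $H\subset\mathbb R^8$ be the subspace on which both integrals vanish. A skeleton *realizes $Q$* if branch $j$ realizes $Q_j$ for every $j$. In that case $\mathbf v(S)\in H$, by (3).

The proof of the next lemma is in Appendix A.

**Lemma 3.2.** *There exist such a function $Q$, with leading coefficients $n_j\in(\frac12,\frac32)$, a number $\varepsilon\in(0,1)$, and a compact set $\mathcal S$ of skeletons realizing $Q$, with the following properties. Interior points of $\mathcal S$ are understood relative to the set of all skeletons realizing $Q$.*

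*(i) $Q$ is continuous, $q:=Q(-4)>0$, $Q(4)\in(q/2,2q)$, and $Q_j'(p_j-1)<0<Q_j'(p_j+1)$. Also, $\dim H=6$, $\mathbf e\in H$, and $|\theta_j-p_j|<\varepsilon/4$ on $\mathcal S$.*

*(ii) For each $i$, some interior point $S^i$ of $\mathcal S$ has $\theta_i=p_i$ and $\theta_j\ne p_j$ for $j\ne i$.*

*(iii) Let $\mathcal C$ be the convex hull of $\{\mathbf v(S)/\pi_i(S):S\in\mathcal S,\ 1\le i\le4\}$. There are finitely many interior points $S_B$ of $\mathcal S$, each with $\theta_j\ne p_j$ for all $j$, such that $\mathbf e-4\varepsilon\mathcal C$ lies in the interior, relative to $H$, of the cone generated by the vectors $\mathbf v(S_B)$.*

These objects are fixed from now on. We also fix a continuous probability density $\varphi$ with compact support in $(\varepsilon/4,1)$ and $\varphi\le(1-\varepsilon/2)^{-1}$.

### 3.3 Nearly Uniform Sources

In this subsection densities and mixtures are not normalized.

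**Theorem 3.1.** *There is $\varepsilon_0>0$ with the following property. Suppose that $f$ is measurable on $[-4,4]$ and*
$$
\|f-1\|_\infty\le\varepsilon_0,\qquad T\ge4,\qquad 0<\lambda\le\varepsilon_0,\qquad \Delta\le\varepsilon_0\lambda.\tag{6}
$$
*Then there is a continuous $V$, with $V-Ty^2$ concave and*
$$
V(-4)=q,\qquad V(4)\in(q/2,2q),\qquad V'(-4)<0<V'(4),
$$
*such that $f(y)\,dy$ is a mixture of terminal laws of admissible trees that are constant from time $2$ on.*

*Proof.* Below, limits and $o(1)$ terms refer to $\varepsilon_0\to0$. They are uniform over the data satisfying (6).

*Step 1: the function $V$.* Let $h\in(0,\varepsilon/4)$ be a constant, to be chosen in Step 2. Let $\psi$ be a smooth function with $\psi(z)=2z\log|z|$ for $|z|\ge h$. Let $\tilde n_j$ be a grid point nearest to $n_j$, and put $\lambda_j=\beta(T-\tilde n_j)\in[\lambda/2,\lambda]$. On $I_j$ define
$$
\tilde Q_j(y)=Q_j(y)+(\tilde n_j-n_j)\big((y-p_j)^2-1\big)+\alpha_1(y+4)+\alpha_2(4-|y|),
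$$
$$
V(y)=\tilde Q_j(y)+\lambda_j\psi(y-p_j).
$$
Since $|y|$ is affine on each cell, $\tilde Q_j$ is a quadratic polynomial. Since $\psi(\pm1)=0$, $V$ is continuous and $V(-4)=q$.

Choose $\alpha_1,\alpha_2$ so that
$$
\int\chi_1f=\int\chi_2f=0.\tag{7}
$$
This is a linear system in $(\alpha_1,\alpha_2)$. The columns of its matrix tend to $(8,32)$ and $(0,24)$. Its constant terms tend to zero, because $\mathbf e\in H$. So it has a solution, and $\alpha_1,\alpha_2=o(1)$.

It follows that $V\to Q$ in $C^2$ on each cell. By Lemma 3.2(i), the endpoint conditions hold, $V''<2T$ inside the cells, and $V'$ jumps downward between cells. Thus $V-Ty^2$ is concave.

For $m=p_j+z\in I_j$, let $P_m$ be the unique quadratic satisfying
$$
P_m+\beta P_m'=\tilde Q_j+\lambda_j\big[\psi(z)+(\psi'(z)-2)(y-m)\big].\tag{8}
$$
By (2), a path that has $P=P_m$ and equals $m$ from time $\tilde n_j$ on is tangent, provided that $|z|<1$. For $|z|\ge h$, the right side of (8) equals
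$$
\tilde Q_j+\zeta(y-p_j),\qquad\text{where }\zeta=2\lambda_j\log|z|.\tag{9}
$$
This is the same for $p_j+z$ and $p_j-z$. These two source values can therefore share a path until time $\tilde n_j$ and then separate.

Consequently, a skeleton whose times lie on the grid gives an admissible tree if each branch $j$ is of one of two kinds.

- A *single*: the branch realizes $P_{\theta_j}$ and stays at $\theta_j$.
- A *pair with radius $z$*, where $\max\{h,|\theta_j-p_j|\}<z<1$: the branch realizes $P_{p_j+z}$, and at time $\tilde n_j$ it splits into $p_j\pm z$ with mean $\theta_j$.

Singles will cover the *central intervals* $[p_j-h,p_j+h]$, and pairs will cover the rest. We describe a density $g$ outside the central intervals by its *profile*
$$
\hat g_j(z)=\Big(g(p_j+z)+g(p_j-z),\ z\big(g(p_j+z)-g(p_j-z)\big)\Big),\qquad h<z<1 .
$$
This identifies bounded signed densities with the space $\mathcal X=L^\infty((h,1);\mathbb R^8)$. A pair contributes $\pi_j(1,\theta_j-p_j)$ at its radius.

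*Step 2: trees on the grid.* The next lemma prescribes one branch exactly and spreads the other three. Its proof is in Appendix B.

**Lemma 3.3.** *Let $S$ be an interior point of $\mathcal S$, and let $i$ be such that $\theta_j\ne p_j$ for $j\ne i$. There is a smooth curve $S(\theta)$ in $\mathcal S$ through $S$, parametrized by $\theta_i=\theta$ on an open interval and independent of $h$ and $\psi$, with the following property. For a nondegenerate closed subinterval $J$, put*
$$
\bar{\mathbf v}=\frac1{|J|}\int_J\frac{\mathbf v(S(\theta))}{\pi_i(S(\theta))}\,d\theta\in\mathcal C .
$$
*Prescribe branch $i$ to be either a single, or a pair with a given radius $z_i\in(h,1)$ exceeding $\max_J|\theta-p_i|$. For small $\varepsilon_0$ there is a random admissible tree such that:*

*(a) branch $i$ is as prescribed, and $\theta_i$ is uniform on $J$;*

*(b) each branch $j\ne i$ is a pair, and when trees are weighted by $1/\pi_i$, its expected terminal measure has profile $\varphi\,\bar{\mathbf v}_j+o(1)$ in $L^\infty$.*

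*The tree depends measurably on $z_i$, and the estimates are uniform in $z_i$.*

Apply the lemma to each $S_B$ with $i=1$. Take $J$ around $\theta_1(S_B)$ so short that the resulting averages $\mathbf v^B$ still have the cone property in Lemma 3.2(iii). This is possible because $\mathcal C$ is compact.

Next choose $h$ so small that the lemma applies to each $S^i$ with
$$
J^{i+}=[p_i,p_i+h]\quad\text{and}\quad J^{i-}=[p_i-h,p_i].
$$
Denote the averages by $\mathbf v^{i\pm}$. Then
$$
\mathbf v^{i\pm}_i=(1,\pm h/2),\qquad \mathbf s:=\sum_{i,\pm}\mathbf v^{i\pm}\in8\,\mathcal C .
$$

*Step 3: the central intervals.* For each $(i,\pm)$, take the random tree whose branch $i$ is a single, and give it the weight $hf(\theta_i)/\pi_i$. The sum of these eight mixtures has terminal density exactly $f$ on the central intervals. Subtract its terminal density from $f$. The remainder has a profile $\hat g\in\mathcal X$ satisfying
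$$
\hat g\to\hat g^0:=2\mathbf e-h\varphi\,(\mathbf s-2\mathbf e).
$$

*Step 4: the limiting linear problem.* Let $\rho$ consist of real numbers $\rho_B$ and functions $\rho_{i\pm}\in L^\infty(h,1)$. Take the trees of Step 2 whose prescribed branch is a pair, weighted by $1/\pi_i$. Mix them over the prescribed radius, with intensity $\rho_B\varphi(z)\,dz$ for the family $B$ and $\rho_{i\pm}(z)\,dz$ for the family $(i,\pm)$. Let $\mathcal A\rho\in\mathcal X$ be the resulting terminal profile.

By Lemma 3.3, $\mathcal A$ converges in operator norm to the operator
$$
(\mathcal A_0\rho)_j(z)=\sum_\pm\rho_{j\pm}(z)\,(1,\pm h/2)+\varphi(z)\Big[\sum_B\rho_B\mathbf v_j^B+\sum_{i\ne j,\ \pm}\mathbf v_j^{i\pm}\int_h^1\rho_{i\pm}\Big].
$$
The range of $\mathcal A_0$ is $\mathcal X_0=\{\xi\in\mathcal X:\int\xi\in H\}$. Indeed, $\int\mathcal A_0\rho$ is a linear combination of the vectors $\mathbf v^B$ and $\mathbf v^{i\pm}$, which lie in $H$. Conversely, write $\xi\in\mathcal X_0$ as
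$$
\xi=\Big(\xi-\varphi\int\xi\Big)+\varphi\int\xi .
$$
The first term is produced by functions $\rho_{j\pm}$ with zero integral, since the vectors $(1,\pm h/2)$ form a basis of $\mathbb R^2$. The second is produced by the numbers $\rho_B$, since the $\mathbf v^B$ span $H$. This also gives a bounded right inverse on $\mathcal X_0$.

The equation $\mathcal A_0\rho^0=\hat g^0$ has a solution whose components are bounded below by a positive constant. To see this, take
$$
\rho^0_{i\pm}=1-(1-\varepsilon)\varphi\ge\varepsilon/2,\qquad\text{so that}\qquad\int_h^1\rho^0_{i\pm}=\varepsilon-h .
$$
The equation then reduces to
$$
\sum_B\rho_B^0\mathbf v^B=2\mathbf e-\varepsilon\mathbf s .
$$
The right side belongs to $2(\mathbf e-4\varepsilon\mathcal C)$, so it is interior to the cone generated by the $\mathbf v^B$. Hence all $\rho^0_B$ can be taken positive.

*Step 5: the exact solution.* Let $\Lambda:\mathcal X\to\mathbb R^2$ integrate $(\chi_1,\chi_2)$ against the density with a given profile. By (4) and (7),
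$$
\Lambda\mathcal A=0,\qquad \Lambda\hat g=0 .
$$
Moreover, $\Lambda$ converges in norm to a surjection with kernel $\mathcal X_0$. Fix a two-dimensional complement $E$ of $\mathcal X_0$. For small $\varepsilon_0$, $\Lambda$ is injective on $E$.

The map $(\rho,\xi)\mapsto\mathcal A_0\rho+\xi$, with $\xi\in E$, has a bounded right inverse on $\mathcal X$. By a Neumann series, so does $(\rho,\xi)\mapsto\mathcal A\rho+\xi$, with a uniform bound. Since $\mathcal A\rho^0-\hat g\to0$, there are $\rho=\rho^0+o(1)$ and $\xi\in E$ with
$$
\mathcal A\rho+\xi=\hat g .
$$
Applying $\Lambda$ gives $\xi=0$. For small $\varepsilon_0$, $\rho$ is positive. Its mixture, added to that of Step 3, has terminal density exactly $f$. All the trees are constant from time $\max_j\tilde n_j<2$ on. ∎

### 3.4 General Sources

*Proof of Theorem 2.1.* Divide $I$ into $M$ consecutive intervals, of lengths $8\ell_1,\dots,8\ell_M$, on each of which a constant multiple of $f$ is within $\varepsilon_0$ of $1$ almost everywhere.

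On interval $r$, measure the source in units of $\ell_r$ and time in units of $\kappa_r$, where $\kappa_r$ is chosen below. The unit of cost is then $\ell_r^2\kappa_r$. The quantities $T$, $\lambda$ and $\Delta/\lambda$ in (6) become
$$
\frac T{\kappa_r},\qquad\frac\lambda{\ell_r\kappa_r},\qquad\frac{\ell_r\bar\omega}\beta .\tag{10}
$$

Set $\kappa_1=1$ and apply Theorem 3.1 to the intervals from left to right. Once it has produced $V_r$, define $\kappa_{r+1}$ by
$$
\ell_{r+1}^2\kappa_{r+1}\,q=\ell_r^2\kappa_r\,V_r(4).
$$
At every step, $\ell_r^2\kappa_r/\ell_1^2\in[2^{-M},2^M]$. Thus all $\kappa_r$ lie in an interval $[\kappa_-,\kappa_+]\subset(0,\infty)$ that depends only on $f$.

Fix $\lambda=\varepsilon_0\kappa_-\min_r\ell_r$ and $T=\lambda/\beta$. By (10), every application of Theorem 3.1 is valid if
$$
\beta\le\frac{\lambda}{4\kappa_+},\qquad\bar\omega\le\frac{\varepsilon_0\beta}{\max_r\ell_r}.
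$$
In the original units, the functions $V_r$ join into a continuous function $V$ on $I$. At each junction its slope changes from positive to negative, so $V-Ty^2$ is concave on all of $I$.

The trees from all the intervals are therefore admissible for this one function $V$, and together they give the source law. They are constant from time $2\kappa_+\le T/2$ on. Lemma 3.1 yields an equilibrium with
$$
\tau_K\le\frac{2\kappa_+}T=\frac{2\kappa_+}\lambda\,\beta .
$$
All the constants depend only on $f$. ∎

## 4 Concluding Remarks

For piecewise continuous densities bounded away from zero on a compact interval, full revelation does not require the encoder to observe the decoder. A small bias, sufficiently many stages and private randomization are enough, and the necessary delay is a fraction of order $|b|$ of the horizon.

Several questions are not settled here. We do not know whether a deterministic encoder suffices for a constant source, or whether the horizon must grow as the bias tends to zero. The largest bias that permits full revelation is not identified. For unbounded sources, including the Gaussian, we prove only the impossibility result in Theorem 2.2(i).

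## Appendix A Proof of Lemma 3.2

We will let the switching times be of a small order $\eta$. We first study the problem obtained in the limit $\eta\to0$.

**The limiting family.** Let $(W_1,\dots,W_4)=(10,2,2,10)$. Consider the skeletons with $\theta_j=p_j$ and $G_\sigma(p_j)=W_j$. For $(\alpha,s)$ near $(0,1)$, put
$$
a_j=\alpha+sp_j,\qquad r_j=\sqrt{W_j-a_j^2}.
$$
A two-parameter family of such skeletons is defined by
$$
t_0=s^2,\qquad u_0=-\alpha/s,\qquad\sqrt{t_\sigma-t_0}\,(p_j-v_\sigma)=(-1)^jr_j .
$$
In particular,
$$
t_L=s^2+\tfrac14(r_1+r_2)^2,\qquad t_R=s^2+\tfrac14(r_3+r_4)^2 .
$$
At $(0,1)$ we have $r_j=1$, $t_L=t_R=2$, and
$$
dt_L=4\,d\alpha-8\,ds,\qquad dt_R=-4\,d\alpha-8\,ds .
$$
So $(t_L,t_R)$ are coordinates on a small closed disc $\mathcal D$ around $(0,1)$.

The martingale conditions are $\pi_1r_1=\pi_2r_2$, $\pi_3r_3=\pi_4r_4$ and $\sum_j\pi_ja_j=0$. Up to a common positive factor, they give
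$$
\pi_i=\frac1{r_i}\Big(\frac{a_3}{r_3}+\frac{a_4}{r_4}\Big)\quad(i=1,2),\qquad
\pi_j=-\frac1{r_j}\Big(\frac{a_1}{r_1}+\frac{a_2}{r_2}\Big)\quad(j=3,4).
$$
Put $d_j=G_\sigma'(p_j)/2=sa_j+(-1)^jr_j\sqrt{t_\sigma-t_0}$. Since $G_\sigma$ has leading coefficient $t_\sigma$ and takes the values $W_j$ at the $p_j$, we also have
$$
(d_1,d_2,d_3,d_4)=(-2-t_L,\ -2+t_L,\ 2-t_R,\ 2+t_R).\tag{11}
$$

**The span.** We claim that, over any nonempty open subset of $\mathcal D$, the vectors $(\pi_j(1,d_j))_j$ span the six-dimensional space
$$
H_0=\Big\{((\mu_j,\nu_j))_j:\ \sum_j\nu_j=0,\quad\sum_jp_j\nu_j=\sum_jW_j\mu_j\Big\}.
$$
Consider a linear relation $\sum_j\pi_j(A_j+\Gamma_jd_j)=0$ with constant coefficients. Put
$$
g_L=\tfrac12(\Gamma_2-\Gamma_1),\qquad g_R=\tfrac12(\Gamma_4-\Gamma_3),\qquad U_j=A_j+\Gamma_jsa_j+g_\sigma(W_j-a_j^2).
$$
After substitution, the relation reads
$$
\sum_{i=1,2}\ \sum_{j=3,4}\frac{U_ia_j-U_ja_i}{r_ir_j}=0 .
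$$
The polynomials $r_j^2=(\sqrt{W_j}-a_j)(\sqrt{W_j}+a_j)$ in $(\alpha,s)$ are nonconstant, square-free and pairwise coprime. Their square roots therefore generate an extension of $\mathbb R(\alpha,s)$ of degree 16, and the four functions $1/(r_ir_j)$ are linearly independent over $\mathbb R(\alpha,s)$. So the relation holds on an open set exactly when $U_ia_j=U_ja_i$ for all $i\le2<j$.

These identities force $a_j$ to divide $U_j$, which means that $A_j=-g_\sigma W_j$. They then say that
$$
U_j/a_j=\Gamma_js-g_\sigma(\alpha+sp_j)
$$
does not depend on $j$. Hence $g_L=g_R=g$ and $\Gamma_j=\gamma+gp_j$, for some constants $g,\gamma$. Conversely, all such coefficients give a relation. These are exactly the relations defining $H_0$, and the claim follows.

**An interior point with equal masses.** Choose a finite spanning set of these vectors, with parameters close to $(0,1)$ and invariant under $\alpha\mapsto-\alpha$. Their sum is interior to the cone they generate, and its masses have the form $(\mu,\mu',\mu',\mu)$.

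On the line $\alpha=0$ we have $\pi_1=\pi_4$, $\pi_2=\pi_3$ and
$$
\frac{\pi_1}{\pi_2}=\sqrt{\frac{2-s^2}{10-9s^2}} .
$$
This ratio increases strictly through $1$ at $s=1$. Adding a nonnegative multiple of one more vector from this line therefore equalizes the four masses. We obtain a finitely generated cone with an interior point $((1,D_j))_j$ in $H_0$. Each $D_j$ is an average of values of $d_j$, so $D$ is as close to $(-4,0,0,4)$ as we wish.

Moving $D$ in the direction $(1,-3,3,-1)$ keeps this point in $H_0$. After a small such move, we may assume that
$$
D_1+D_2\ne-4,\qquad\text{and hence}\qquad D_3+D_4\ne4.\tag{12}
$$
By (11), a small perturbation of the generators ensures that each has $d_j\ne D_j$ for all $j$. The point $((1,D_j))_j$ remains interior. By (11) and (12), for each $i$ there is also an interior point of $\mathcal D$ with $d_i=D_i$ and $d_j\ne D_j$ for $j\ne i$.

**Positive $\eta$.** Define
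$$
Q_j(y)=n_j(y-p_j)^2+\eta\big[W_j+2D_j(y-p_j)\big],
$$
where $n_1=1$ and
$$
n_{j+1}=n_j+\eta\,(W_j+2D_j-W_{j+1}+2D_{j+1}).
$$
This makes $Q$ continuous. For small $\eta$, the required bounds on the $n_j$, the endpoint values and the slopes hold.

Write the times of a skeleton as $\eta t_0,\eta t_L,\eta t_R$, form $G_\sigma$ from $t_0,t_\sigma$, and put $\theta_j=p_j+\eta w_j$. The skeleton realizes $Q$ exactly when
$$
G_\sigma(p_j)+\eta(n_j-\eta t_\sigma)w_j^2=W_j,\qquad\tfrac12G_\sigma'(p_j)-(n_j-\eta t_\sigma)w_j=D_j .
$$
At $\eta=0$, these equations are solved by the limiting family with $w_j=d_j-D_j$.

Variations of $(v_\sigma,t_\sigma)$ change $G_\sigma$ by an arbitrary quadratic vanishing at $v_\sigma$. They therefore change its two values $G_\sigma(p_j)$ independently. By the implicit function theorem, the equations have a locally unique solution that is smooth in $(\alpha,s)\in\mathcal D$ and small $\eta$. Let $\mathcal S$ be this family.

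For each $i$, at $\eta=0$ there is a short arc in the interior of $\mathcal D$ along which $w_i$ changes sign and the other $w_j$ do not vanish. This persists for small $\eta$, which proves (ii).

For (iii), write vectors as $((\mu_j,\eta\nu_j))_j$ and use the coordinates $(\mu_j,\nu_j)$. The equations of $H$ become
$$
\sum_j(n_j\nu_j+D_j\mu_j)=0,\qquad\sum_j\big[W_j\mu_j+\eta D_j\nu_j-p_j(n_j\nu_j+D_j\mu_j)\big]=0 .
$$
They hold at $\mathbf e$ for every $\eta$, because $((1,D_j))_j\in H_0$. As $\eta\to0$, they converge to the two independent equations of $H_0$, written in the variables $(\mu_j,\nu_j+D_j\mu_j)$. Thus $\dim H=6$. The vectors $\mathbf v(S)$ converge uniformly to $(\pi_j(1,d_j-D_j))_j$.

Let the $S_B$ have the same parameters $(\alpha,s)$ as the generators chosen above. For all small $\eta$, they have $w_j\ne0$, and their cone contains a ball in $H$ of fixed radius around $\mathbf e$. The set $\mathcal C\subset H$ stays bounded in these coordinates. So one value of $\varepsilon$ gives (iii) for all small $\eta$. Finally, take $\eta$ so small that $\eta|w_j|<\varepsilon/4$ on $\mathcal S$. ∎

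## Appendix B Proof of Lemma 3.3

The argument does not use the order of the cells, so we label them with $i=1$. Fix $t_0$ at a grid point nearest to its value in $S$.

**Coordinates.** For $j\ne1$, require branch $j$ to realize the quadratic $P$ defined by $P+\beta P'=\tilde Q_j+\zeta_j(y-p_j)$, as in (9), where $\zeta_j$ is a free variable. Require branch 1 to realize $P_{\theta_1}$ or $P_{p_1+z_1}$, as prescribed. These are eight equations in the twelve variables
$$
u_0,\ v_L,\ v_R,\ t_L,\ t_R,\ \theta_1,\dots,\theta_4,\ \zeta_2,\zeta_3,\zeta_4 .
$$
As $\varepsilon_0\to0$, they converge in $C^3$, uniformly in $z_1$, to the equations (5) with right sides $Q_j+\zeta_j(y-p_j)$, where $\zeta_1=0$. The limiting equations hold at $S$ with $\zeta=0$. Their linearization there is
$$
\delta G_\sigma-(y-\theta_j)^2\delta t_\sigma-2(n_j-t_\sigma)(y-\theta_j)\,\delta\theta_j=(y-p_j)\,\delta\zeta_j,\tag{13}
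$$
where
$$
\delta G_\sigma=-2t_0(y-u_0)\,\delta u_0-2(t_\sigma-t_0)(y-v_\sigma)\,\delta v_\sigma+(y-v_\sigma)^2\delta t_\sigma .
$$
We record three consequences.

- Evaluating (13) at $\theta_j$ gives $\delta G_\sigma(\theta_j)=(\theta_j-p_j)\,\delta\zeta_j$. In particular, $\delta G_L(\theta_1)=0$.
- If $\delta G_L=0$, then $\delta t_L=\delta u_0=\delta v_L=0$, since $u_0\ne v_L$. It follows that $\delta G_R(v_R)=0$.
- If $\delta G_L=\delta G_R=0$, then all twelve variations vanish, since $\theta_j\ne p_j$ for $j\ne1$.

We claim that each of the following is a coordinate system on the solution set:
$$
\text{(A) }(\theta_1,\zeta_2,\zeta_3,\zeta_4),\qquad\text{(B) }(\theta_1,v_R,t_L,t_R),\qquad\text{(C) }(\zeta_2,\zeta_l,t_L,t_R),\quad l=3\text{ or }4 .
$$
It suffices to show that $\delta G_L=\delta G_R=0$ whenever the four listed variations vanish.

In case (A), (13) gives $\delta G_L=(y-\theta_1)^2\delta t_L$. This vanishes at $\theta_2$, so it is zero. The quadratic $\delta G_R$ then vanishes at $v_R$, $\theta_3$ and $\theta_4$, so it is zero too.

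In case (B), (13) gives $\delta G_L=0$. Hence $\delta u_0=0$, and so $\delta G_R=0$.

In case (C), both $\delta G_\sigma$ are affine. The first vanishes at $\theta_1$ and $\theta_2$. The second then vanishes at $v_R$ and $\theta_l$.

The inverse function theorem proves the claim. It also applies to the perturbed equations, on a neighborhood whose size depends only on the limiting equations, and the changes of coordinates are uniformly bounded in $C^2$. Let $S(\theta)$ be the curve $\zeta=0$ in the limiting chart (A). Restrict it to a short interval, so that it stays in $\mathcal S$ and well inside a coordinate box of each chart.

**Sampling and rounding.** Define a random solution $X$ in chart (A) as follows. Let $\theta_1$ be uniform on $J$. Independently, let $z_2,z_3,z_4$ be independent with density $\varphi$, and set $\zeta_j=2\lambda_j\log z_j$. We use this last formula to regard $z_j$ as a function on the solution set.

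Let $\Pi$ be the map that, in chart (B), rounds $t_L$ and $t_R$ to the grid and keeps $\theta_1$ and $v_R$ fixed. Then $\Pi X$ solves all eight equations exactly, has its times on the grid, and has the same $\theta_1$ as $X$.

Rounding moves each variable by $O(\Delta)$, so it moves each $z_j$ by $O(\Delta/\lambda)=o(1)$. The skeleton $\Pi X$ is within $o(1)$ of $S(\theta_1)$, and its radii are within $o(1)$ of the support of $\varphi$. It therefore defines an admissible tree satisfying (a), whose other branches are pairs. All the maps involved are Borel in $z_1$.

**The distribution of the radii.** Fix $j\ne1$ and take a chart (C) containing $\zeta_j$. In this chart, let $F$ replace $\zeta_j$ by $\zeta_j\circ\Pi$ and keep the other three coordinates. Then
$$
z_j(F(X))=z_j(\Pi X).
$$

Along a coordinate line on which only $\zeta_j$ varies, $t_L$ and $t_R$ are constant. On such a line, $\Pi$ acts in chart (B) as one fixed translation of size $O(\Delta)$. Hence $\zeta_j\circ\Pi-\zeta_j$ and its derivative with respect to $\zeta_j$ are both $O(\Delta)$.

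It follows that $F$ is injective and piecewise smooth, moves points by $O(\Delta)$, and has Jacobian $1+O(\Delta)$. Its image contains a fixed neighborhood of the support of $X$. In the coordinates $(\theta_1,z_2,z_3,z_4)$, near that support, the displacement is $O(\Delta/\lambda)$ and the Jacobian is $1+O(\Delta/\lambda)$. Thus $F(X)$ has density
$$
\frac{1+o(1)}{|J|}\ \mathbf 1_J\big(\theta_1+o(1)\big)\prod_{l=2}^4\varphi\big(z_l+o(1)\big),
$$
where all the error terms are uniform.

The weighted contribution of branch $j$ of $\Pi X$ at its radius is $(\pi_j/\pi_1)(1,\theta_j-p_j)$. This differs by $o(1)$ from the continuous function $\mathbf v_j(S(\theta))/\pi_1(S(\theta))$, evaluated at the $\theta_1$-coordinate of $F(X)$.

Multiply the density above by this function, and integrate over $\theta_1$ and the other two radii. The density $\varphi$ is uniformly continuous, and the indicator differs from $\mathbf 1_J(\theta_1)$ only within $o(1)$ of the endpoints of $J$. The result is $\varphi(z_j)\bar{\mathbf v}_j+o(1)$, uniformly in $z_j$ and $z_1$. This proves (b). ∎
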